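# Reading Dependencies from Linear Bayesian Networks without Gaussianity

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a polynomial-time graphical criterion for reading dependencies from an arbitrary directed acyclic graph $G$ of a linear Bayesian network with non-zero coefficients. The errors need not be Gaussian, have moments, or be of a common type. Each must have a density that is positive exactly on an interval, and a characteristic function that vanishes on no interval. We prove that the criterion is sound. We also prove that it is complete for the dependencies between a node and a set: whenever it fails, some Gaussian network over $G$ has the independence. It follows that all the networks in our class are faithful to $G$ if and only if $G$ is a polytree. For dependencies between two sets, we prove that Gaussian errors remain the worst case among the errors with Gaussian tail bounds and log-density curvature bounded below.

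## 1 INTRODUCTION

The edges of a minimal directed independence map $G$ guarantee some dependencies, whether or not the distribution is faithful to $G$. The problem of reading these dependencies off $G$ was studied for graphoids in [Bouckaert, 1995], where the two sets being tested must be adjacent. Non-adjacent sets are handled in [Peña, 2007], at the price of two assumptions: $G$ is a polytree, and the distribution satisfies composition and weak transitivity. Composition is dropped in [Peña, 2010], and criteria for other types of graph appear in [Peña et al., 2009, Peña, 2013]. The main examples offered for these properties are Gaussian distributions and distributions derived from faithful ones. This leaves it unclear what can be read from a graph with undirected cycles, and whether it survives when the data are not Gaussian.

In this paper, we address both questions for linear networks. We allow any acyclic graph and any *regular* errors, meaning that each error has a density that is positive exactly on an interval and a characteristic function that vanishes on no interval. Our main result (Theorems 1 and 2) is that the following statements are equivalent for a node $A$ and sets $\mathbf{Y}$ and $\mathbf{Z}$.

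- A three-rule marking procedure on $G$ succeeds.
- $A$ depends on $\mathbf{Y}$ given $\mathbf{Z}$ in every linear network over $G$ with non-zero coefficients and regular errors.
- $A$ depends on $\mathbf{Y}$ given $\mathbf{Z}$ in every such network with Gaussian errors.

Thus, no choice of regular errors can destroy a dependence of this form that $G$ guarantees for Gaussian errors. A consequence is that linear polytrees with non-zero coefficients and regular errors are always faithful (Theorem 3). When both sides of the statement are sets, the procedure is sound but not complete. For that case, we prove a reduction to Gaussian errors under stronger assumptions on the errors (Theorem 4).

The closest earlier work is the following. Drton et al. [2024] characterize when the numerator of a Gaussian partial covariance is a monomial in the parameters. This is sufficient but not necessary for the dependence to be guaranteed. Vollmer et al. [2026] allow arbitrary errors in a linear model, and show that a node is independent of a descendant given its own parents exactly when the total effect vanishes. The Darmois-Skitovich theorem [Skitovich, 1954] describes marginal independence between linear forms, but it says nothing about general conditioning sets. Faithfulness results for trees appear in [Becker et al., 2000, Peña, 2007]. Results such as [Meek, 1995, Boeken et al., 2024] show that faithfulness is typical, whereas ours hold for every parameter value.

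Section 2 fixes the notation. Section 3 introduces regular networks and the inference rules that replace composition and weak transitivity. Section 4 presents the criterion and proves its soundness and completeness. Section 5 treats dependencies between two sets, and Section 6 discusses what remains open.

## 2 PRELIMINARIES

We follow [Lauritzen, 1996, Pearl, 1988] for the standard notions. Throughout, $G$ is a directed acyclic graph (DAG) over a finite set $\mathbf{U}$ of real random variables. The sets $\mathbf{X}$, $\mathbf{Y}$, $\mathbf{Z}\subseteq\mathbf{U}$ are disjoint, the first two are non-empty, and juxtaposition denotes union. A path is *active* given $\mathbf{Z}$ if each of its head-to-head nodes is in $\mathbf{Z}$ or has a descendant in $\mathbf{Z}$, and none of its other nodes is in $\mathbf{Z}$. A distribution is *faithful* to $G$ when $\mathbf{X}\perp\mathbf{Y}|\mathbf{Z}$ holds exactly if no active path joins $\mathbf{X}$ and $\mathbf{Y}$. A *polytree* is a DAG without undirected cycles.

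The *family* of a node $V$ is $Fa(V)=\{V\}\cup Pa(V)$. The *family graph* of $G$ is the undirected bipartite graph whose vertices are the nodes and the families, with each family adjacent to its members. Contracting every edge between $V$ and $Fa(V)$ returns the skeleton of $G$. Hence, the family graph of a polytree is a forest.

A *linear network* over $G$ is a system

$$V=\sum_{P\in Pa(V)}\lambda_{PV}P+\varepsilon_V,\qquad V\in\mathbf{U},$$

in which **every coefficient $\lambda_{PV}$ is non-zero** and the errors $\varepsilon_V$ are mutually independent and have densities. Then $G$ is a minimal directed independence map of the distribution, because no probability law is invariant under a non-zero translation. The network is *Gaussian* if all its errors are. Nodes outside $\mathbf{XYZ}$ may be thought of as hidden.

A *form* is a linear combination of the nodes, and $\langle\cdot\rangle$ denotes linear span. The nodes and the errors are two bases of the space of forms. A form *contains* a node, or *involves* an error, if the corresponding coefficient in the relevant basis is non-zero. In particular, $\varepsilon_V$ contains exactly the nodes in $Fa(V)$. If $F$ is a set of errors, the *$F$-part* $\ell_F$ of a form $\ell$ is the sum of its terms in these errors.

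We identify a linear space of forms with the $\sigma$-algebra it generates. For spaces $\mathcal{Z}\subseteq\mathcal{L}$ and a vector of forms $X$, we write $X\perp\mathcal{L}|\mathcal{Z}$ when

$$E[g(X)|\mathcal{L}]=E[g(X)|\mathcal{Z}]\quad\text{almost surely, for every bounded measurable } g.$$

So $\mathbf{X}\perp\mathbf{Y}|\mathbf{Z}$ means $\mathbf{X}\perp\langle\mathbf{YZ}\rangle|\langle\mathbf{Z}\rangle$. We use the following standard properties, in which $\mathcal{Z}\subseteq\mathcal{M}\subseteq\mathcal{L}$.

- Weak union: $X\perp\mathcal{L}|\mathcal{Z}$ implies $X\perp\mathcal{L}|\mathcal{M}$.
- Contraction: $X\perp\mathcal{L}|\mathcal{M}$ and $X\perp\mathcal{M}|\mathcal{Z}$ imply $X\perp\mathcal{L}|\mathcal{Z}$.
- Shifting: adding forms in $\mathcal{Z}$ to the entries of $X$ does not affect $X\perp\mathcal{L}|\mathcal{Z}$.

## 3 REGULAR NETWORKS

We call an error *regular* if it meets two conditions.

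- **(E1)** Its density is positive almost everywhere on an open interval, possibly unbounded, and zero outside it.
- **(E2)** Its characteristic function does not vanish identically on any open interval.

A linear network is regular if all its errors are. Different errors may have different types.

Condition (E2) is of the kind commonly assumed in deconvolution and in the study of complete location families [Mattner, 1993], and it is mild. It holds if $E[e^{a\varepsilon}]<\infty$ for some $a\neq0$. In that case the characteristic function extends holomorphically to a strip adjacent to the real axis, so by the reflection principle it cannot vanish on an interval. It also holds if the error is infinitely divisible, since the characteristic function then has no zeros. Therefore, all log-concave errors are regular. So are beta, gamma, lognormal, Pareto, Student and stable errors, and finite mixtures of Gaussians.

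Some assumption on the errors is needed. Let $C=A+B+\varepsilon_C$, with $A$ uniform on $\{0,1\}$, $B$ uniform on $\{0,2\}$ and $\varepsilon_C$ uniform on $(0,1)$. Then $C$ determines $A$ and $B$. So $A\perp B|C$, although $A\to C\leftarrow B$ is active.

We neither assume nor prove that regular networks satisfy composition and weak transitivity. Instead, we rely on the four lemmas below, which hold in every regular network. The first is a version of the intersection property for connected supports [Peters, 2015].

**Lemma 1** *Let $\mathcal{Z}_1,\mathcal{Z}_2\subseteq\mathcal{L}$. If $X\perp\mathcal{L}|\mathcal{Z}_1$ and $X\perp\mathcal{L}|\mathcal{Z}_2$, then $X\perp\mathcal{L}|\mathcal{Z}_1\cap\mathcal{Z}_2$.*

**Proof:** By (E1), the law of the error vector is equivalent to Lebesgue measure on an open box. Regard $m=E[g(X)|\mathcal{L}]$ as a bounded function on this box. Since $m$ equals a function of $\mathcal{Z}_i$ almost everywhere, its distributional derivative vanishes in every direction annihilated by $\mathcal{Z}_i$, for $i=1,2$. These directions span the annihilator of $\mathcal{Z}_1\cap\mathcal{Z}_2$. The box is convex, so $m$ equals a function of $\mathcal{Z}_1\cap\mathcal{Z}_2$ almost everywhere. $\square$

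The next lemma is a deconvolution argument. It is the only place where (E2) is used.

**Lemma 2** *Let $X\perp\mathcal{L}|\mathcal{Z}$, and let $F$ be a set of errors that no entry of $X$ and no form in $\mathcal{Z}$ involves. Then, $X\perp\mathcal{L}+\langle F\rangle|\mathcal{Z}$.*

**Proof:** Let $h=g(X)-E[g(X)|\mathcal{Z}]$. For any space $\mathcal{N}\supseteq\mathcal{Z}$, uniqueness of Fourier transforms shows that $E[h|\mathcal{N}]=0$ iff $E[he^{i\ell}]=0$ for all $\ell\in\mathcal{N}$.

Write $\ell_F=\sum_{\varepsilon\in F}c_\varepsilon(\ell)\,\varepsilon$, and let $\varphi_\varepsilon$ be the characteristic function of $\varepsilon$. The pair $(h,\ell-\ell_F)$ is independent of $F$, so for every form $\ell$

$$E[he^{i\ell}]=E[he^{i(\ell-\ell_F)}]\prod_{\varepsilon\in F}\varphi_\varepsilon(c_\varepsilon(\ell)).$$

The left-hand side vanishes on $\mathcal{L}$. As a function of $\ell\in\mathcal{L}$, each factor in the product is either identically one or, by (E2), non-zero on an open dense set. So $E[he^{i(\ell-\ell_F)}]$ vanishes on a dense subset of $\mathcal{L}$, and hence on all of $\mathcal{L}$ by continuity. Adding an element of $\langle F\rangle$ to $\ell$ does not change $\ell-\ell_F$. Therefore, $E[he^{i\ell}]=0$ on $\mathcal{L}+\langle F\rangle$. $\square$

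The third lemma shows that an error lying on one side of an independence can be eliminated from the other side and from the conditioning space.

**Lemma 3** *Let $X\perp\mathcal{L}|\mathcal{Z}$, and let $K$ be a set of errors that belong to $\mathcal{L}$. Let $\mathcal{Z}'$ consist of the forms in $\mathcal{Z}$ that involve no error in $K$. Then, there is a vector $X'$ that involves no error in $K$, differs from $X$ by forms in $\mathcal{Z}$, and satisfies $X'\perp\mathcal{L}|\mathcal{Z}'$.*

**Proof:** It suffices to treat $K=\{\varepsilon\}$ and then repeat. Indeed, later steps subtract only forms that are free of the errors already eliminated.

Assume first that no form in $\mathcal{Z}$ involves $\varepsilon$, so that $\mathcal{Z}'=\mathcal{Z}$. Write an entry of $X$ as $T+a\varepsilon$, where $T$ does not involve $\varepsilon$. Since $\varepsilon\in\mathcal{L}$, the conditional characteristic function of this entry is the same given $\mathcal{Z}+\langle\varepsilon\rangle$ as given $\mathcal{Z}$:

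$$e^{isa\varepsilon}E[e^{isT}|\mathcal{Z}]=\varphi_\varepsilon(sa)\,E[e^{isT}|\mathcal{Z}].$$

For small $s$, we have $E[e^{isT}]\neq0$, so $E[e^{isT}|\mathcal{Z}]$ is not almost surely zero. Hence $|\varphi_\varepsilon(sa)|=1$ for small $s$. As $\varepsilon$ has a density, $a=0$. Thus, we can take $X'=X$.

Assume now that some form in $\mathcal{Z}$ involves $\varepsilon$. Subtract multiples of it from the entries of $X$ to obtain a vector $X'$ that does not involve $\varepsilon$. By shifting, $X'\perp\mathcal{L}|\mathcal{Z}$. Let $\mathcal{L}'$ consist of the forms in $\mathcal{L}$ that do not involve $\varepsilon$. Then $\mathcal{L}=\mathcal{L}'+\langle\varepsilon\rangle$, and $\varepsilon$ is independent of $(X',\mathcal{L}')$. So $X'\perp\mathcal{L}|\mathcal{L}'$. Lemma 1 concludes the proof, because $\mathcal{Z}\cap\mathcal{L}'=\mathcal{Z}'$. $\square$

Combining these lemmas gives the rule that drives our criterion. It enlarges one side of an independence while keeping the other side and the conditioning set fixed.

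**Lemma 4** *Let $\langle\mathbf{Z}\rangle\subseteq\mathcal{L}$ and $\mathbf{X}\perp\mathcal{L}|\langle\mathbf{Z}\rangle$. Let $K$ and $F$ be sets of errors with $K\subseteq\mathcal{L}$. Assume that*

$(\ast)$ *$\ell_F\in\mathcal{L}$ for every form $\ell\in\langle\mathbf{XZ}\rangle$ that involves no error in $K$.*

*Then, $\mathbf{X}\perp\mathcal{L}+\langle F\rangle|\langle\mathbf{Z}\rangle$.*

**Proof:** Obtain $X'$ and $\mathcal{Z}'$ from Lemma 3. Let $\mathcal{M}$ be the span of the $F$-parts of the entries of $X'$ and of the forms in $\mathcal{Z}'$. By $(\ast)$, $\mathcal{M}\subseteq\mathcal{L}$. Let $X''$ and $\mathcal{Z}''$ result from $X'$ and $\mathcal{Z}'$ by deleting these $F$-parts. Note that $\mathcal{Z}''+\mathcal{M}=\mathcal{Z}'+\mathcal{M}\subseteq\mathcal{L}$, and that $X''$ differs from $\mathbf{X}$ by forms in $\mathcal{L}$. Then,

(1) $X'\perp\mathcal{L}|\mathcal{Z}'$ by Lemma 3

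(2) $X'\perp\mathcal{L}|\mathcal{Z}'+\mathcal{M}$ by weak union on (1)

(3) $X''\perp\mathcal{L}|\mathcal{Z}''+\mathcal{M}$ by shifting on (2)

(4) $X''\perp\mathcal{Z}''+\mathcal{M}|\mathcal{Z}''$ because $(X'',\mathcal{Z}'')$ and $\mathcal{M}$ involve disjoint sets of errors

(5) $X''\perp\mathcal{L}|\mathcal{Z}''$ by contraction on (3) and (4)

(6) $X''\perp\mathcal{L}+\langle F\rangle|\mathcal{Z}''$ by Lemma 2 on (5)

(7) $X''\perp\mathcal{L}+\langle F\rangle|\mathcal{L}$ by weak union on (6)

(8) $\mathbf{X}\perp\mathcal{L}+\langle F\rangle|\mathcal{L}$ by shifting on (7)

(9) $\mathbf{X}\perp\mathcal{L}+\langle F\rangle|\langle\mathbf{Z}\rangle$ by contraction on (8) and the hypothesis. $\square$

## 4 READING DEPENDENCIES

Our criterion marks vertices of the family graph. The idea is to suppose that $\mathbf{X}\perp\mathbf{Y}|\mathbf{Z}$ and to mark the nodes and errors that must then be jointly independent of $\mathbf{X}$ given $\mathbf{Z}$, until a contradiction appears. We call a vertex *reachable* if a path of unmarked vertices, endpoints included, joins it to a node in $\mathbf{X}$.

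**Definition 1** *Mark the nodes in $\mathbf{YZ}$, and apply the following rules for as long as they mark something new.*

- *(R1) If a marked family has exactly one unmarked node, and this node is not in $\mathbf{X}$, mark the node.*
- *(R2) If a node outside $\mathbf{XZ}$, marked or not, belongs to exactly one unmarked family, mark the family.*
- *(R3) Mark all the unmarked families that are not reachable.*

*We say that $dep(\mathbf{X},\mathbf{Y}|\mathbf{Z})$ holds if, at the end, some marked family meets $\mathbf{X}$ and has all its nodes outside $\mathbf{X}$ marked.*

Once a rule can mark a vertex, it can do so until the vertex is marked. Hence, the order of the rules is irrelevant. There are at most $2|\mathbf{U}|$ applications, and each can be found in linear time. So the criterion takes time $O(|\mathbf{U}|(|\mathbf{U}|+e))$, where $e$ is the number of edges in $G$. Rules (R1) and (R2) are of the zero forcing type used in matrix theory [AIM, 2008].

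We give three examples.

- Let $G$ be $A\to C\leftarrow B$ together with $C\to D$ and $C\to E$, and consider $dep(A,B|DE)$. Rule (R3) marks $Fa(B)$, (R2) marks $Fa(C)$, (R3) marks $Fa(D)$ and $Fa(E)$, and (R1) marks $C$. So the criterion holds. The criterion in [Peña, 2007] does not apply, because $C$ has two unrelated descendants in the conditioning set.
- Let $G$ be $A\to C\leftarrow H\to D\leftarrow B$ together with $C\to E\leftarrow D$. The rules mark $Fa(B)$, $Fa(D)$, $Fa(E)$, $Fa(C)$, $Fa(H)$, $H$, $D$ and $C$, in this order. So $dep(A,B|E)$ holds, although there are two active paths.
- Let $G$ be $A\leftarrow H\to B$ together with $A\to C\leftarrow B$. No rule applies for $dep(A,B|C)$, so the criterion fails. Here the two active paths can cancel.

We first prove that $dep$ is sound.

**Theorem 1** *Let $G$ be any DAG. If $dep(\mathbf{X},\mathbf{Y}|\mathbf{Z})$, then $\mathbf{X}\not\perp\mathbf{Y}|\mathbf{Z}$ in every regular network over $G$.*

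**Proof:** Assume that $\mathbf{X}\perp\mathbf{Y}|\mathbf{Z}$ in some regular network. At any stage of the procedure, let $K$ be the set of errors of the marked families, and let $\mathcal{L}$ be the span of $K$ and the marked nodes. We prove by induction that $\mathbf{X}\perp\mathcal{L}|\langle\mathbf{Z}\rangle$. At the start, this is our assumption. We now consider each rule.

- (R1). The error of the family and all its other nodes are in $\mathcal{L}$. The new node has a non-zero coefficient in that error, so it is already in $\mathcal{L}$.

- (R2). Let $V\notin\mathbf{XZ}$ belong to a single unmarked family $Fa(C)$, and put $F=\{\varepsilon_C\}$. Take a form $\ell\in\langle\mathbf{XZ}\rangle$ that involves no error in $K$. Among the errors outside $K$, only $\varepsilon_C$ contains $V$. As $\ell$ does not contain $V$, it does not involve $\varepsilon_C$. So $\ell_F=0$, and Lemma 4 applies.

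- (R3). Let $F$ be the set of errors of the unmarked families that are not reachable. Take $\ell$ as before. Then $\ell-\ell_F$ is a combination of errors of reachable families. We claim that $\ell_F$ contains no unmarked node $V$.

  If $V$ is reachable, then so is every unmarked family it belongs to, and thus no error in $F$ contains $V$. If $V$ is not reachable, then $V\notin\mathbf{XZ}$, so $\ell$ does not contain it. Moreover, $V$ belongs to no reachable family, so $\ell-\ell_F$ does not contain it either. This proves the claim.

  Hence, $\ell_F$ is a combination of marked nodes. So $\ell_F\in\mathcal{L}$, and Lemma 4 applies.

At the end, the error of the family in Definition 1 is in $\mathcal{L}$, and so are the nodes of that family outside $\mathbf{X}$. Thus, $\mathcal{L}$ includes a non-zero combination $T$ of the nodes in $\mathbf{X}$. Then $\mathbf{X}\perp\mathcal{L}|\langle\mathbf{Z}\rangle$ implies that $T$ is almost surely a function of $\mathbf{Z}$. This is impossible, because $(T,\mathbf{Z})$ has a joint density. $\square$

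We next prove that $dep$ is complete when its first argument is a single node. Completeness is meant in the semantic sense: every statement that the criterion does not read is false in some network.

**Theorem 2** *Let $G$ be any DAG and let $A$ be a node. If $dep(A,\mathbf{Y}|\mathbf{Z})$ does not hold, then $A\perp\mathbf{Y}|\mathbf{Z}$ in some Gaussian network over $G$.*

**Proof:** Let $\mathbf{S}$ and $\mathcal{T}$ be the nodes and the families that are unmarked at the end. Then $A\in\mathbf{S}$ and $\mathbf{S}\cap\mathbf{YZ}=\emptyset$. Since no rule applies and the criterion fails, the following hold.

- (P1) No family outside $\mathcal{T}$ has exactly one node in $\mathbf{S}$.
- (P2) No node outside $A\mathbf{Z}$ belongs to exactly one family in $\mathcal{T}$.
- (P3) Every family in $\mathcal{T}$ is reachable.

We construct a matrix $M$, with rows indexed by families and columns by nodes, such that $M_{fV}\neq0$ iff $V\in f$ and

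- (a) the row sum $r_f=\sum_{V\in\mathbf{S}}M_{fV}$ is positive for $f\in\mathcal{T}$ and zero for $f\notin\mathcal{T}$,
- (b) the column sum $\sum_{f\in\mathcal{T}}M_{fV}$ is zero for every $V\notin A\mathbf{Z}$.

The entries fall into four blocks that can be filled separately.

For $f\notin\mathcal{T}$ and $V\in\mathbf{S}$, (P1) lets us choose non-zero entries with zero row sums. For $f\in\mathcal{T}$ and $V\notin\mathbf{SZ}$, (P2) lets us choose non-zero entries with zero column sums. The entries with $f\notin\mathcal{T}$ and $V\notin\mathbf{S}$, or with $V\in\mathbf{Z}$, are unconstrained, and we set them to one wherever $V\in f$.

It remains to weight the edges of the family graph between $\mathcal{T}$ and $\mathbf{S}$. Let $\mathcal{V}$ be the linear space of weightings that sum to zero at every node in $\mathbf{S}\setminus A$. For each $f\in\mathcal{T}$, (P3) gives a path of unmarked vertices from $A$ to $f$. Put the weights $+1,-1,\dots,+1$ on its edges. This weighting is in $\mathcal{V}$, and its row sums are one at $f$ and zero elsewhere. Adding these weightings over all $f$ shows that the open subset of $\mathcal{V}$ with positive row sums is non-empty. By (P2), no edge weight vanishes identically on $\mathcal{V}$. Therefore, a generic point of this open subset has only non-zero weights. This completes $M$.

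Let $D$ be diagonal, with $D_{ff}=1/r_f$ for $f\in\mathcal{T}$ and $D_{ff}=1$ otherwise. In a topological order, $M$ is triangular with non-zero diagonal. So the density proportional to $\exp(-u^{\top}M^{\top}DMu/2)$ is that of a Gaussian network over $G$, with coefficients $\lambda_{PV}=-M_{Fa(V),P}/M_{Fa(V),V}\neq0$.

The inverse covariance matrix of $\mathbf{U}\setminus\mathbf{Z}$ given $\mathbf{Z}$ is $Q=N^{\top}DN$, where $N$ consists of the columns of $M$ outside $\mathbf{Z}$. Let $s$ be the indicator vector of $\mathbf{S}$. By (a), $DNs$ is the indicator vector of $\mathcal{T}$. By (b), $Qs$ is then a multiple of the unit vector at $A$, and the multiple is non-zero because $Q$ is invertible. Hence, the vector of conditional covariances with $A$ is proportional to $s$, which vanishes on $\mathbf{Y}$. So $A\perp\mathbf{Y}|\mathbf{Z}$. $\square$

Gaussian networks are regular, so the two theorems give the equivalence announced in Section 1.

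**Corollary 1** *If some regular network over $G$ satisfies $A\perp\mathbf{Y}|\mathbf{Z}$ for a node $A$, then so does some Gaussian network over $G$.*

Consequently, any dependence between a node and a set that can be derived from $G$ with the graphoid properties, composition and weak transitivity is read by $dep$. It therefore holds in every regular network, whether or not that network has these properties.

Finally, we determine when faithfulness is automatic.

**Theorem 3** *Every regular network over $G$ is faithful to $G$ iff $G$ is a polytree.*

**Proof:** Let $G$ be a polytree, and let an active path given $\mathbf{Z}$ join $A\in\mathbf{X}$ and $B\in\mathbf{Y}$. By Theorem 1 and decomposition, it suffices to prove $dep(A,B|\mathbf{Z})$. Assume that it fails, so that (P1)-(P3) hold. The reachable vertices form a subtree $\Gamma$ of the family graph, and $\Gamma$ includes every unmarked family.

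The active path gives a path from $A$ to $B$ in the family graph, obtained by passing through the family of the head of each edge and skipping the head-to-head nodes. The nodes of this new path are outside $\mathbf{Z}$. Each of its families is $Fa(C)$ for some $C$ that is in $AB\mathbf{Z}$ or has a descendant there. As $B$ is marked, the path has a first marked vertex.

Suppose that this vertex is a node. It belongs to the unmarked family that precedes it and hence, by (P2), to a second unmarked family. Both families are in $\Gamma$ but the node is not. This gives a cycle in the family graph, a contradiction.

So the first marked vertex is a family $Fa(C)$, preceded by a node $V\in\Gamma$. Let $\Delta$ be the component that includes $Fa(C)$ when $V$ is deleted from the family graph. As the family graph is a forest, $\Delta$ is disjoint from $\Gamma$. So $A\notin\Delta$, and all the families in $\Delta$ are marked.

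Every node in $\Delta$ that is not a descendant of $V$ is marked. Otherwise, the first unmarked such node in a topological order would be the only unmarked node in its family, contradicting (P1). In particular, $C\neq V$, since otherwise $V$ would be the only unmarked node in $Fa(V)$. So $C$ is a child of $V$.

Now follow any directed path $V\to C\to\cdots$, and let $P\to W$ be one of its edges. Then $W$ and $Fa(W)$ are in $\Delta$. Since $G$ is a polytree, the parents of $W$ other than $P$ are neither $V$ nor descendants of $V$, so they are marked. By (P1), if $P$ is unmarked then so is $W$. Hence, $C$ and all its descendants are unmarked nodes in $\Delta$. None of them is in $AB\mathbf{Z}$, a contradiction.

Conversely, assume that $G$ is not a polytree, and take a chordless undirected cycle. Let $C$ be its last node in a topological order, and let $A$ and $B$ be the neighbors of $C$ in the cycle. Let $\mathbf{Z}$ consist of the head-to-head nodes of the cycle and all the nodes outside it. Let $G'$ result from deleting $A\to C$ and $B\to C$. The rest of the cycle is active given $\mathbf{Z}$ in $G'$.

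Every DAG has a faithful Gaussian network [Meek, 1995], so take one over $G'$. The off-diagonal entry $\kappa$ of the inverse covariance matrix of $(A,B)$ given $\mathbf{Z}$ is then non-zero. Restore the two edges with coefficients $\alpha$ and $\beta$. Since $C$ and its other parents are in $\mathbf{Z}$, this changes $\kappa$ to $\kappa+\alpha\beta/\mathrm{Var}(\varepsilon_C)$. We can make this quantity zero with $\alpha,\beta\neq0$. Then $A\perp B|\mathbf{Z}$, although $A\to C\leftarrow B$ is active. $\square$

## 5 DEPENDENCIES BETWEEN SETS

The criterion is not complete when both sides have several nodes. Let $H_1$, $H_2$ and $H_3$ be roots. Let $X_1$ and $Y_1$ be children of all three, and let $X_2$ and $Y_2$ be children of $H_1$ and $H_2$ only. For $dep(X_1X_2,Y_1Y_2|\emptyset)$, the rules mark $Fa(Y_1)$ and $Fa(Y_2)$ and then stop. However, the dependence holds in every Gaussian network. If the pairs $(X_2,Y_2)$, $(X_2,Y_1)$ and $(X_1,Y_2)$ are uncorrelated, then $H_1$ and $H_2$ together contribute nothing to the covariance of $X_1$ and $Y_1$, whereas $H_3$ does contribute.

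We show next that Gaussian errors are nevertheless the worst case for arbitrary sets, within a smaller class of errors. The coefficients can even be kept fixed. Call an error *Gaussian-like* if its density $f$ is positive and there are constants $c,C>0$ such that $f(s)\le Ce^{-cs^2}$ and $\log f(s)+Cs^2/2$ is convex. Examples are finite mixtures of Gaussians, skew-normal errors, and the sum of a Gaussian and an independent bounded variable.

**Theorem 4** *Let a linear network with Gaussian-like errors satisfy $\mathbf{X}\perp\mathbf{Y}|\mathbf{Z}$. Then, so does some Gaussian network with the same coefficients.*

**Proof:** Write $(\mathbf{X},\mathbf{Y},\mathbf{Z})=M\varepsilon$, where $M$ has full row rank and columns $m_i$. We ignore the errors with $m_i=0$, whose variances can be chosen arbitrarily. Let $f_i$ be the density of the $i$-th error, and take the constants $c,C$ common to all the errors. The proof studies the density at large scale by Laplace's method.

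Let $R$ be the Moore-Penrose inverse of $M$. The density of $M\varepsilon$ is

$$p(w)\propto\int_{\ker M}\prod_i f_i\big((Rw+\nu)_i\big)\,d\nu,$$

where $|Rw+\nu|^2=|Rw|^2+|\nu|^2$. An integral of log-convex functions is log-convex by Hölder's inequality. Hence, there are constants $a,b,L>0$ such that $I=-\log p$ satisfies $I(w)\ge a|w|^2-b$, and $I(w)-L|w|^2/2$ is finite and concave. In particular, $I$ is continuous. So the independence gives, for all values of the arguments,

$$I(x,y,z)+I(x',y',z)=I(x,y',z)+I(x',y,z).\tag{10}$$

Let $K_i(t)=\log E[e^{t\varepsilon_i}]$ and $\psi_i(s)=\log f_i(s)+Cs^2/2$. Completing the square gives

$$K_i(t)=\frac{t^2}{2C}+\log\int e^{\psi_i(s+t/C)-Cs^2/2}\,ds.$$

Thus, $K_i(t)-t^2/(2C)$ is convex. Moreover, $|K_i|$ and $|I|$ grow at most quadratically.

A locally bounded sequence of convex functions has a locally uniformly convergent subsequence [Rockafellar, 1970]. So, along some sequence $r\to\infty$, we have $I(rw)/r^2\to J(w)$ and $K_i(rt)/r^2\to k_i(t)$ locally uniformly. The function $J$ satisfies (10), $J(w)-L|w|^2/2$ is concave, and each $k_i(t)-t^2/(2C)$ is convex. With $d=|\mathbf{XYZ}|$, we have

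$$\sum_iK_i(r\,m_i\cdot\theta)=\log\int e^{r^2\theta\cdot w-I(rw)}\,r^d\,dw.$$

Divide by $r^2$ and pass to the limit, using the quadratic lower bound on $I$ to control the tails. This yields

$$k(\theta):=\sum_ik_i(m_i\cdot\theta)=\max_w\,\big(\theta\cdot w-J(w)\big).\tag{11}$$

The right derivative of each $k_i$ is monotone, and so it is differentiable almost everywhere. Choose $\theta_0$ such that it is differentiable at $m_i\cdot\theta_0$ for every $i$, and call the derivative $v_i$. Note that $v_i\ge1/C$. Put $H=\sum_iv_im_im_i^{\top}$, which is positive definite, and $w_0=\nabla k(\theta_0)$. As $\eta\to0$,

$$k(\theta_0+\eta)=k(\theta_0)+w_0\cdot\eta+\tfrac12\eta^{\top}H\eta+o(|\eta|^2),$$

and every subgradient of $k$ at $\theta_0+\eta$ equals $w_0+H\eta+o(|\eta|)$.

Let $\theta=\theta_0+\eta$ and $w=w_0+H\eta$, and let $w'$ be a maximizer in (11). Then $w'$ is a subgradient of $k$ at $\theta$, so $|w-w'|=o(|\eta|)$. The function $u\mapsto J(u)-\theta\cdot u$ attains its minimum $-k(\theta)$ at $w'$, and it becomes concave on subtracting $L|u|^2/2$. Therefore,

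$$0\le J(w)-\theta\cdot w+k(\theta)\le\tfrac{L}{2}|w-w'|^2=o(|\eta|^2).$$

Substituting the expansion of $k$ and writing $u=H\eta$, we obtain

$$J(w_0+u)=J(w_0)+\theta_0\cdot u+\tfrac12u^{\top}H^{-1}u+o(|u|^2).$$

Apply (10) for $J$ to the points $w_0+\delta(x,y,0)$ and $w_0$, divide by $\delta^2$ and let $\delta\to0$. This gives $x^{\top}(H^{-1})_{\mathbf{XY}}\,y=0$ for all $x$ and $y$.

Finally, $H$ is the covariance matrix of $(\mathbf{X},\mathbf{Y},\mathbf{Z})$ in the Gaussian network with the same coefficients and error variances $v_i$. So $\mathbf{X}\perp\mathbf{Y}|\mathbf{Z}$ holds in that network. $\square$

## 6 DISCUSSION

We have shown that the dependencies between a node and a set that a DAG guarantees for Gaussian errors are exactly those it guarantees for all regular errors, and that three marking rules find them. Such dependencies can therefore be read from a linear model, for instance a model of gene expression, without checking normality and without assuming faithfulness. For regular networks over polytrees, every active path yields a dependence. Methods that learn structure from independence statements thus need no separate faithfulness assumption there. This complements [Shimizu et al., 2006], where non-Gaussianity identifies a fully observed linear model by other means.

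Two extensions are immediate. All the results are unaffected by injective measurable transformations of the individual variables. Moreover, the proof of Theorem 1 uses acyclicity only to ensure that the nodes and the errors are both bases. So the criterion remains sound for linear systems with feedback that have a unique solution.

Three questions remain open. First, we do not know whether (E1) and (E2) can be replaced by the mere existence of densities, even for polytrees. Second, we have no complete graphical criterion for two arbitrary sets, and we do not know whether Theorem 4 extends to all regular errors. Third, our completeness result concerns the class of regular networks as a whole. A particular family of non-Gaussian errors may guarantee further dependencies.

## References

AIM Minimum Rank – Special Graphs Work Group (2008). Zero forcing sets and the minimum rank of graphs. *Linear Algebra and its Applications* 428.

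Becker, A., Geiger, D. and Meek, C. (2000). Perfect tree-like Markovian distributions. *Proceedings of UAI*.

Boeken, P., Forré, P. and Mooij, J. M. (2024). Are Bayesian networks typically faithful? arXiv:2410.16004.

Bouckaert, R. R. (1995). *Bayesian Belief Networks: From Construction to Inference*. PhD thesis, University of Utrecht.

Drton, M., Henckel, L., Hollering, B. and Misra, P. (2024). Faithlessness in Gaussian graphical models. arXiv:2404.05306.

Lauritzen, S. L. (1996). *Graphical Models*. Oxford University Press.

Mattner, L. (1993). Some incomplete but boundedly complete location families. *Annals of Statistics* 21.

Meek, C. (1995). Strong completeness and faithfulness in Bayesian networks. *Proceedings of UAI*.

Pearl, J. (1988). *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann.

Peña, J. M. (2007). Reading dependencies from polytree-like Bayesian networks. *Proceedings of UAI*. arXiv:1206.5263.

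Peña, J. M. (2010). Reading dependencies from polytree-like Bayesian networks revisited. *Proceedings of PGM*.

Peña, J. M. (2013). Reading dependencies from covariance graphs. *International Journal of Approximate Reasoning* 54. arXiv:1010.4504.

Peña, J. M., Nilsson, R., Björkegren, J. and Tegnér, J. (2009). An algorithm for reading dependencies from the minimal undirected independence map of a graphoid that satisfies weak transitivity. *Journal of Machine Learning Research* 10.

Peters, J. (2015). On the intersection property of conditional independence and its application to causal discovery. *Journal of Causal Inference* 3.

Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press.

Shimizu, S., Hoyer, P. O., Hyvärinen, A. and Kerminen, A. (2006). A linear non-Gaussian acyclic model for causal discovery. *Journal of Machine Learning Research* 7.

Skitovich, V. P. (1954). Linear forms of independent random variables and the normal distribution law. *Izvestiya Akademii Nauk SSSR, Seriya Matematicheskaya* 18.

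Vollmer, S., Bazaluk, B., Markham, A., Reisach, A. G., Gresele, L. and Weichwald, S. (2026). Nonparametric faithfulness violations due to cancellations of directed paths. arXiv:2612.35099.
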